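# Outliers and the Transient Dynamics of On-line ICA: Sharp Escape Times for Hebbian and Natural Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Basalyga and Rattray predicted that Hebbian ICA with an odd non-linearity leaves each of its metastable states in order $N^3$ iterations, where $N$ is the data dimension, and that its natural gradient variant has an equivalent transient. We show that neither prediction extends to all sources of finite kurtosis. We study both algorithms with the cubic non-linearity and a constant learning rate, started at a fixed point where some sources are already learned. The sources have positive kurtosis and tails of order at most $v^{-\beta}$, with $4<\beta<6$, and one learned source attains this order. The shortest time in which escape can be achieved with probability close to one is then of order $N^\gamma$. For the Hebbian rule $\gamma=\beta/(\beta-4)$. For the natural gradient rule $\gamma$ is the larger of $3\beta/(2\beta-6)$ and $(5\beta-6)/(4\beta-14)$. Both exponents tend to 3 as $\beta\uparrow6$. As $\beta\downarrow4$ the first is unbounded while the second stays below 7, so the natural gradient can shorten the transient by an arbitrarily large power of the dimension.

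## 1 Introduction

An on-line algorithm that extracts several features one after another has two jobs. It must search for the next feature, and it must hold those already found for as long as the search lasts. In high dimensions the search is long, and theories of the learning transient have concentrated on it. Here we study a case in which holding the old features sets the time-scale.

Our setting is independent component analysis (ICA) with the Hebbian rule of Hyvärinen and Oja (1998). Rattray (2002) found that one unit needs a learning rate of order $N^{-2}$, and order $N^3$ examples, to find a symmetric source. Basalyga and Rattray (2003) extended this to several units, which pass through a sequence of metastable states. In their diffusion limit the learned units relax quickly and drop out of the problem, so every escape costs order $N^3$ examples. They also analysed a natural gradient rule on the Stiefel manifold (Edelman et al., 1998; Amari, 1999) and obtained the same diffusion.

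Rigorous results support the $N^3$ law for a single normalised unit and light-tailed data (Ben Arous et al., 2021; Ricci et al., 2025). The closest work on source moments is that of Gültekin et al. (2025) and Genç et al. (2026), building on Wang and Lu (2017). They start from macroscopic overlaps and show that large, finite, high-order moments reduce the admissible learning rate by a constant factor. To our knowledge, no earlier work shows a change in the escape exponent between one plateau and the next, or between the two rules.

The diffusion limit implicitly needs a finite sixth moment of the learned sources. We determine what happens for power-law tails when the kurtosis is finite but the sixth moment is not. A searching unit sees nearly Gaussian data, and the first escape still takes $O(N^3)$ steps. A learned unit sees the outliers of its source at full size, and the learning rate must be small enough for it to survive the whole of the next search. The two rules respond differently, because the leading term of a natural gradient outlier vanishes at the solution. Our upper and lower bounds match up to constants, and the lower bounds cover every constant learning rate.

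The sensitivity of kurtosis to outliers is well known (Hyvärinen, 1999). The idea that heavy-tailed noise leaves a well through one or a few large jumps comes from work on exit times (Imkeller and Pavlyukevich, 2006; Nguyen et al., 2019; Wang et al., 2022). Our treatment of the learned units is guided by the random affine recursions of Kesten (1973). The proofs use only elementary martingale inequalities.

Sections 2 and 3 give the model and the algorithms, and Section 4 states the results. Section 5 analyses the motion near a metastable state, and Section 6 shows how outliers end it. The results are proved in Section 7 and their scope is discussed in Section 8.

## 2 Data Model

The examples are independent copies of

$$x=\sum_{j=1}^M s_ja_j+g\in\mathbb R^N .$$

The vectors $a_j$ are orthonormal and $g$ is standard Gaussian on their orthogonal complement. The sources $s_j$ are independent of each other and of $g$, and their laws do not depend on $N$. They have zero mean, unit variance and kurtosis $\kappa_j=\mathrm Es_j^4-3>0$. For some $\beta\in(4,6)$ we assume

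$$\Pr(|s_j|>v)\le Cv^{-\beta}\qquad(v\ge1,\ j\le M).\tag{1}$$

The lower bounds also require

$$\Pr(|s_1|>v)\ge cv^{-\beta}\qquad(v\ge1).\tag{2}$$

For example, all sources may be rescaled Student variables with $\beta$ degrees of freedom. Alternatively, the first may be such a variable and the others Laplacian. We write

$$p=\beta/4,\qquad r=\beta/3,\qquad\text{so that }1<p<r<2 .$$

## 3 On-line Learning Rules

Let $W$ be the $N\times K$ de-mixing matrix, and put $y=W^{\mathrm T}x$ and $q=W^{\mathrm T}W-I$. Let $\phi$ cube each component of its argument. The updates are

$$W_{t+1}=W_t(I-\alpha q_t)+D_t,\qquad D=\eta\left[x\phi(y)^{\mathrm T}-\theta\,W\phi(y)y^{\mathrm T}\right].\tag{3}$$

The choice $\theta=0$ gives the Hebbian rule and $\theta=1$ gives the natural gradient rule. These are the two algorithms of Basalyga and Rattray (2003), with the signs appropriate to positive kurtosis.

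The orthogonalisation strength $\alpha\in(0,1)$ is fixed; their simulations use $\alpha=1/2$. The learning rate $\eta>0$ is constant in time and may depend arbitrarily on $N$. We keep $K$ and $M$ fixed as $N\to\infty$.

## 4 Escape Times for Large Data Dimension

Fix $n<\min(K,M)$. We start at the metastable state with $n$ sources learned. The first $n$ columns of $W_0$ are $a_1,\dots,a_n$, and the others form a uniformly random orthonormal frame perpendicular to them.

Write $|\cdot|$ for the Euclidean or Frobenius norm. Let $V=W(I+q)^{-1/2}$ be the orthonormal factor of $W$, with columns $v_i$, and put

$$X=[v_1-a_1,\dots,v_n-a_n],\qquad B=[a_{n+1},\dots,a_M],\qquad R=V^{\mathrm T}B,\qquad\rho=|R| .$$

Thus $X$, with columns $X_i$, is the error of the learned units, and $\rho$ is the overlap with the unlearned sources. Initially $N\rho_0^2$ converges in law to a chi-squared variable.

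Fix a sufficiently small constant $\varepsilon>0$. The *escape time* and the *breakdown time* are

$$
\begin{aligned}
t_{\rm esc}&=\min\{t:\ \rho_t>\varepsilon,\ |X_t|\le\varepsilon,\ |q_t|\le\varepsilon\},\\
t_{\rm br}&=\min\{t\ge1:\ |q_t|>\varepsilon\ \text{ or }\ |X_t|>\varepsilon\ \text{ or }\ |D_{t-1}|>\varepsilon\}.
\end{aligned}
$$

Define

$$\gamma_0=\frac{\beta}{\beta-4},\qquad\gamma_1=\frac{3\beta}{2\beta-6},\qquad\gamma_2=\frac{5\beta-6}{4\beta-14}.$$

Set $\gamma=\gamma_0$ for the Hebbian rule and $\gamma=\max(\gamma_1,\gamma_2)$ for the natural gradient rule. On $(4,6)$ we have $3<\max(\gamma_1,\gamma_2)<\min(\gamma_0,7)$, and $\gamma_2>\gamma_1$ exactly when $\beta<3\sqrt2$.

**Theorem 1.** *Let $n\ge1$ and assume (1). The following hold for each rule, with its own $\gamma$.*

*(i) For every $\delta>0$ there are $\nu,C>0$ such that, if $\eta\le\nu N^{1-\gamma}$ and $N$ is large,*
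$$\Pr(t_{\rm esc}\le CN/\eta,\ t_{\rm esc}<t_{\rm br})\ge1-\delta .$$
*In particular, $O(N^\gamma)$ examples suffice.*

*Now assume (2) as well. There is a constant $c_0>0$ with the following properties.*

*(ii) If $\eta N^{\gamma-1}\to\infty$, then $\Pr(t_{\rm esc}<t_{\rm br})\to0$. With probability at least $c_0-o(1)$, the weights diverge and $t_{\rm esc}=\infty$.*

*(iii) For every choice of $\eta$ and every $T=o(N^\gamma)$,*
$$\Pr(t_{\rm esc}\le T,\ t_{\rm esc}<t_{\rm br})\to0,\qquad\limsup_{N\to\infty}\Pr(t_{\rm esc}\le T)\le1-c_0 .$$

The slowdown is absent on the first plateau.

**Proposition 2.** *Let $n=0$ and assume (1). Then statement (i) holds for both rules with $\gamma=3$.*

| Tail index $\beta$ | First escape, either rule | Later escape, natural gradient | Later escape, Hebbian |
|---|---|---|---|
| $\uparrow6$ | $O(N^3)$ | exponent $\downarrow3$ | exponent $\downarrow3$ |
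| $5$ | $O(N^3)$ | $N^{15/4}$ | $N^5$ |
| $4.5$ | $O(N^3)$ | $N^{9/2}$ | $N^9$ |
| $\downarrow4$ | $O(N^3)$ | exponent $\uparrow7$ | exponent $\uparrow\infty$ |

Sources with finite sixth moment satisfy (1) for every $\beta<6$. For them, part (i) gives escape within $N^{3+o(1)}$ steps.

The exponents come from comparing the search time $N/\eta$ with the breakdown rate per step. We shall find that this rate is of order

$$h=(\eta\sqrt N)^r+(\eta m)^p+(1-\theta)\eta^p,\qquad m=\min\{1,\ \sqrt N\,\eta^{1-1/r}\}.\tag{4}$$

Each term has a simple origin.

- An outlier $s$ moves a learned unit sideways by $\eta\sqrt N|s|^3$.
- Smaller outliers keep the unit at a distance of order $m$ from its source. A large outlier multiplies this error by $\eta s^4$.
- In the Hebbian rule an outlier also stretches the unit by $\eta s^4$, even when the unit is exact.

## 5 Dynamics near a Metastable State

In this section $n\ge1$ and $\eta\le N^{-1/2}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $K$, $M$, $\alpha$ and the source laws. From Section 5.3 onwards they may also depend on $\varepsilon$. Terms written $o(1)$ are uniform in $\eta$. We write $\mathrm E_t$ and $\Pr_t$ for conditioning on the history that determines $W_t$, and a prime on $W$, $V$, $q$ or $R$ denotes its next value.

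Put

$$\mu_t=\max\{N^{-1/2},\rho_0,\dots,\rho_t\},\qquad t_{\rm aux}=\min\Big\{t:\ \eta\sum_{k<t}\mu_k^2>\log^2N\Big\},$$

and let $\tau=\min(t_{\rm esc},t_{\rm br},t_{\rm aux})$. Before time $\tau$, each of $|q|$, $|X|$ and $\rho$ is at most $\varepsilon$. The indicators

$$\chi_t=1\{t<\tau\},\qquad\chi^+_t=1\{t<\tau,\ |D_t|\le\varepsilon\}$$

satisfy $\chi_{t+1}\le\chi^+_t\le\chi_t$.

### 5.1 Elimination of the Fast Variables

Let $u=V^{\mathrm T}x$ and $z=x-Vu$, and define

$$G(x)=z\phi(u)^{\mathrm T}+\tfrac{1+\theta}{2}\,V\left[u\phi(u)^{\mathrm T}-\phi(u)u^{\mathrm T}\right].$$

**Lemma 3.** *If $|q|,|D|\le\varepsilon$, then $|q'|\le\lambda_0|q|+C|D|$ for a constant $\lambda_0<1$, and*

$$V'=V+\eta G(x)+VE+zf^{\mathrm T},\qquad|E|\lesssim|D|^2+\eta|q||u|^4,\qquad|f|\lesssim\eta|u|^3(|q|+|D|).$$

*Proof.* Equation (3) gives $q'=(1-2\alpha)q+O(|q|^2+|D|)$, which proves the first claim.

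Put $H=(I+q)^{1/2}(I-\alpha q)$, $\Gamma=V^{\mathrm T}D$ and $\Psi=\eta^2|z|^2\phi(y)\phi(y)^{\mathrm T}$. Then

$$W'=V(H+\Gamma)+\eta z\phi(y)^{\mathrm T},\qquad I+q'=(H+\Gamma)^{\mathrm T}(H+\Gamma)+\Psi,$$

with $|\Gamma|\le|D|$ and $|\Psi|\le|D|^2$. The matrix $(H+\Gamma)(I+q')^{-1/2}$ is analytic in $(H,\Gamma,\Psi)$ near $(I,0,0)$. It equals $I$ when $H$ is symmetric and $\Gamma=\Psi=0$. Hence it equals

$$I+\tfrac12(\Gamma-\Gamma^{\mathrm T})+O(|\Gamma|^2+|q||\Gamma|+|\Psi|).$$

Since $y=(I+q)^{1/2}u$, we have $\Gamma=\eta[u\phi(u)^{\mathrm T}-\theta\phi(u)u^{\mathrm T}]+O(\eta|q||u|^4)$. This gives the bound on $E$. The bound on $f$ follows from $f=\eta[(I+q')^{-1/2}\phi(y)-\phi(u)]$. ∎

### 5.2 Size and Drift of a Step

Any homogeneous quartic polynomial $\Phi$ in $x$ can be split as

$$\Phi(x)=\sum_js_j^4\Phi(a_j)+\Phi^\circ(x).$$

Its mean is its standard Gaussian mean plus $\sum_j\kappa_j\Phi(a_j)$. The Gaussian mean of $G$ is zero, so

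$$\mathrm E_tG=\sum_j\kappa_jG(a_j).\tag{5}$$

Let $Y$ be the sum of all products of four factors chosen from $|s_1|,\dots,|s_M|$, $|V^{\mathrm T}g|$ and $|g|/\sqrt N$, omitting the pure powers $s_j^4$. A product containing $|s_j|^3$ has one further factor, which is independent of $s_j$ and has bounded second moment. All other products have bounded second moment. Therefore $\Pr_t(Y>v)\lesssim v^{-r}$. Expanding the quartics gives

$$|G^\circ|+|D^\circ|/\eta\lesssim\sqrt N\,Y,\qquad\left|(\phi(u)z^{\mathrm T}B)^\circ\right|\lesssim Y.\tag{6}$$

The error of the learned units must be measured more finely along the unlearned sources. Let $R^{\rm L}$ be the first $n$ rows of $R$, so that $|R^{\rm L}|\le\min(|X|,\mu)$. Let $G^{\rm L}$ be the first $n$ columns of $G$. For a small constant $\delta_0$, define

$$Z=\left(X,\ \delta_0R^{\rm L}/\mu\right),\qquad\Delta=\eta\left(G^{\rm L},\ \delta_0(G^{\rm L})^{\mathrm T}B/\mu\right).$$

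Then $|Z|\le1$ before time $\tau$. The sizes of all steps will be compared with

$$\Lambda=\eta(|Z|+\mu^2)\sum_js_j^4+\eta\sqrt N\,Y .$$

**Lemma 4.** *For suitable $\delta_0$ and small $\varepsilon$, the following hold when $t<\tau$.*

*(a) Each of $\eta|G|$, $|\Delta|$, $\eta|G^{\mathrm T}B|/\mu$ and $\eta|u|^3|B^{\mathrm T}z|/\mu$ is $O(\Lambda)$. Also $|D|\lesssim\Lambda+\eta(|q|+1-\theta)\sum_js_j^4$.*

*(b) $\langle Z,\mathrm E_t\Delta\rangle\le-c\eta|Z|^2$.*

*(c) The first column of $G(a_j)$ has norm $O(|X_1|)$ for every $j$. For $j=1$ its norm is $\asymp|X_1|$.*

*(d) Let $P(x)=2\langle R,G(x)^{\mathrm T}B\rangle$. Then $|P^\circ|\lesssim\mu Y$. We have $P(a_j)=O(\mu^2|Z|^2)$ for $j\le n$ and $P(a_j)=O(\rho^4)$ for $j>n$. Moreover $d:=\sum_{j>n}\kappa_jP(a_j)\asymp\rho^4$.*

*Proof.* We evaluate the quartics at each $x=a_j$. Write $e_j$ for a coordinate vector and $R_j=B^{\mathrm T}v_j$.

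Suppose $j\le n$, and put $\bar u=u-u_je_j$. Then

$$u_j=1-\tfrac12|X_j|^2,\qquad X_j=-(z+V\bar u)+O(|X_j|^2),\qquad\phi(u)=e_j+O(|X_j|^2).$$

Up to $O(|X_j|^2)$, column $j$ of $G(a_j)$ is $z+\frac{1+\theta}2V\bar u$, and column $i\ne j$ is $-\frac{1+\theta}2u_iv_j$. For $i\le n$ with $i\ne j$ we have $X_i\cdot v_j=u_i+O(|X|^2)$. It follows that

$$|G(a_j)|\lesssim|X_j|,\qquad\langle X,G^{\rm L}(a_j)\rangle\le-\tfrac12|X_j|^2+O(|X|^3).\tag{7}$$

Also $B^{\mathrm T}z=-R^{\mathrm T}u=-R_j+O(\rho|X|)$ and $R^{\mathrm T}\phi(u)=R_j+O(\rho|X|)$. Both vectors are $O(\mu|Z|)$. The identity

$$G^{\mathrm T}B=\phi(u)z^{\mathrm T}B+(V^{\mathrm T}G)^{\mathrm T}R\tag{8}$$

then gives

$$G(a_j)^{\mathrm T}B=-e_jR_j^{\mathrm T}+O(\rho|X|).\tag{9}$$

Suppose instead that $j>n$. Now $u$ is a column of $R$, so $G(a_j)$ and $\phi(u)z^{\mathrm T}B$ are $O(\rho^3)$. Column $i$ of $G(a_j)$ is $O(\rho^2|u_i|)$, whence

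$$|G^{\rm L}(a_j)|\lesssim\rho^2|R^{\rm L}|.\tag{10}$$

These bounds, with (6), (8) and $1/\mu\le\sqrt N$, prove the first part of (a). For the second part, $D(a_j)=O(\eta)$ for both rules, and $D(a_j)=\eta G(a_j)+O(\eta|q|)$ when $\theta=1$.

By (5), (7), (9) and (10), for small $\varepsilon$,

$$\langle X,\mathrm E_tG^{\rm L}\rangle\le-c|X|^2,\qquad\langle R^{\rm L},\mathrm E_t(G^{\rm L})^{\mathrm T}B\rangle\le-c|R^{\rm L}|^2+C\mu^2|X|^2 .$$

The constants here do not depend on $\delta_0$. Choosing $\delta_0$ small proves (b).

The case $j=1$ of (c) was computed above. For $j\ne1$, the first column of $G(a_j)$ has the factor $u_1=X_1\cdot a_j$.

Finally, $V^{\mathrm T}G$ is antisymmetric, so (8) gives $P=2\phi(u)^{\mathrm T}RB^{\mathrm T}z$. This yields the bounds on $P^\circ$ and on $P(a_j)$ for $j\le n$. For $j>n$ it gives $P(a_j)=2\sum_i(v_i\cdot a_j)^4+O(\rho^6)$, which completes (d). ∎

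### 5.3 Stability of the Learned Units

Let $\ell(v)=\min(v,v^2)$. Suppose that $\xi\ge0$ has tail $O(v^{-a})$ with $1<a<2$. Integrating the tail gives $\mathrm E\,\ell(k\xi)\lesssim k^a$ for every $k>0$. Consequently

$$\mathrm E_t\ell(\Lambda)\lesssim(\eta|Z|)^p+(\eta\mu^2)^p+(\eta\sqrt N)^r,\qquad\sum_t\chi_t(\eta\mu_t^2)^p\lesssim\eta^{p-1}\log^2N=o(1).\tag{11}$$

Fix a horizon $T$. Sums over $t$ now run over $t<T$. We collect the error terms in

$$\omega_t=\chi_t\left[\min(|D_t|^2,1)+|q_t|^2+\eta|q_t||u_t|^4+\ell(\Lambda_t)\right],\qquad\Omega=\mathrm E\sum_t\omega_t .$$

When $\chi_t^+=1$, Lemmas 3 and 4(a) give

$$|V'-V-\eta G|\lesssim\omega,\qquad|R'-R-\eta G^{\mathrm T}B|\lesssim\mu\omega.\tag{12}$$

Here we used $\eta|z||u|^3\lesssim|D|$ and $\Lambda(|q|+|D|)\lesssim\ell(\Lambda)+|q|^2+|D|^2$.

**Lemma 5.** *With $h$ as in (4),*

$$\Omega+\eta\,\mathrm E\sum_t\chi_t|Z_t|^2+\Pr(\tau=t_{\rm br}\le T)\lesssim Th+o(1).$$

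*Proof.* Since $q_0=0$, the contraction in Lemma 3 gives the pathwise bound

$$\sum_t\chi_t^+|q_{t+1}|^2\lesssim\sum_t\chi_t^+|D_t|^2.\tag{13}$$

Also $\mathrm E_t[\eta|q||u|^4]\lesssim\eta^2+|q|^2$, and Lemma 4(a) gives

$$\mathrm E_t\min(|D|^2,1)\lesssim\mathrm E_t\ell(\Lambda)+(1-\theta)\eta^p+(\eta|q|)^p .$$

The last term satisfies

$$(\eta|q|)^p\le\eta^{p-1}(\eta^2+|q|^2),\tag{14}$$

so its sum can be absorbed using (13). With (11) and $\eta^2\le(\eta\sqrt N)^r$, we obtain

$$\Omega\lesssim T\left[(\eta\sqrt N)^r+(1-\theta)\eta^p\right]+\mathrm E\sum_t\chi_t(\eta|Z_t|)^p+o(1).\tag{15}$$

To bound the remaining sum, take $0<b\le1$ and define

$$\psi_b(v)=\min\{b^{p-2}v,\ v^{p-1},\ 1\},\qquad F_b(Z)=\int_0^{|Z|}\psi_b(v)\,dv .$$

The function $\psi_b$ is concave and non-decreasing. Thus $F_b$ is convex and 1-Lipschitz, and

$$0\le F_b(Z+\Delta)-F_b(Z)-\langle\nabla F_b(Z),\Delta\rangle\lesssim|\Delta|\,\psi_b(|\Delta|).\tag{16}$$

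To check the upper bound, note that if $|Z|\le2|\Delta|$ the gradient along the segment has norm at most $3\psi_b(|\Delta|)$. Otherwise the Hessian there is bounded by $\psi_b(|\Delta|)/|\Delta|$.

Since $\mu_{t+1}\ge\mu_t$, (12) implies

$$\chi_t^+F_b(Z_{t+1})\le\chi_tF_b(Z_t+\Delta_t)+C\omega_t .$$

Apply (16) and Lemma 4, and sum from $Z_0=0$. This gives

$$\mathrm E\sum_t(\chi_t^+-\chi_{t+1})F_b(Z_{t+1})+\eta\,\mathrm E\sum_t\chi_t|Z_t|\psi_b(|Z_t|)\lesssim\mathrm E\sum_t\chi_t\Lambda_t\psi_b(\Lambda_t)+\Omega.\tag{17}$$

Integrating the tails of $s_j^4$ and $Y$, and using $1<p<r<2$, we find

$$\mathrm E_t[\Lambda\psi_b(\Lambda)]\lesssim\left(1+\log\tfrac1b\right)\left[(\eta|Z|)^p+(\eta\mu^2)^p\right]+b^{p-r}(\eta\sqrt N)^r .$$

Suppose $m<1$ and take $b=m$. The last term then equals $\eta m^p$. We have $|Z|\psi_m(|Z|)\ge|Z|^p-m^p$ and $\eta^{p-1}(1+\log\frac1m)\log^2N=o(1)$. The term in $|Z|^p$ can therefore be moved to the left of (17). After multiplying by $\eta^{p-1}$ we get

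$$\mathrm E\sum_t\chi_t(\eta|Z_t|)^p\lesssim T(\eta m)^p+\eta^{p-1}(1+\Omega).$$

This bound is trivial when $m=1$. Substitution in (15) proves $\Omega\lesssim Th+o(1)$.

Now take $b=1$ in (17). Since $v\psi_1(v)=\ell(v)$, the right side is $O(\Omega)$. The second term on the left is the required sum of $|Z_t|^2$. The first term bounds the probability of a breakdown with $|D|\le\varepsilon$ and $|X|>\varepsilon$. A breakdown with $|D|\le\varepsilon$ and $|q|>\varepsilon$ has probability $O(\Omega)$ by (13). One with $|D|>\varepsilon$ has probability $O(\Omega)$ by the definition of $\omega$. ∎

### 5.4 Growth of the New Overlap

**Lemma 6.** *(a) If $Th=O(1)$ and $\eta T=o(N)$, then $\Pr(\tau\le T,\ \tau<t_{\rm br})\to0$.*

*(b) For each $\delta>0$ there are $C,H>0$ with the following property. If $T=\lceil CN/\eta\rceil$ satisfies $Th\le H$ and $N$ is large, then $\Pr(t_{\rm esc}\le T,\ t_{\rm esc}<t_{\rm br})\ge1-\delta$.*

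*Proof.* When $\chi_t^+=1$, (12) and $\Lambda^2\le\omega+\omega^2$ give

$$\rho_{t+1}^2-\rho_t^2=\eta P(x_t)+O\left(\mu_t^2(\omega_t+\omega_t^2)\right).$$

Define martingales $\mathcal M^{(1)}$ and $\mathcal M^{(2)}$, starting at zero, with respective increments

$$\chi_t\,\frac{\eta\sqrt N}{\mu_t}\,(P^\circ-\mathrm E_tP^\circ),\qquad\chi_t\,\frac{\eta}{\mu_t^2}\sum_{j>n}(s_j^4-\mathrm Es_j^4)P(a_j).$$

Let $M_1$ and $M_2$ be their maximal absolute values up to time $T$.

A martingale with increments $\xi_t-\mathrm E_t\xi_t$ has expected maximum $O(\sqrt L+L)$, where $L=\mathrm E\sum_t\ell(|\xi_t|)$. This follows by splitting each $\xi_t$ according to whether $|\xi_t|\le1$ and applying Doob's inequality to the small parts. Lemma 4(d) and (11) therefore give

$$\mathrm EM_1\lesssim\sqrt\Omega+\Omega,\qquad\mathrm EM_2=o(1).$$

Use (5) and sum by parts, recalling that $\mu_t$ is non-decreasing. For $t\le\min(\tau,T)$ with $t<t_{\rm br}$ we obtain

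$$|\rho_t^2-S_t|\le2N^{-1/2}\mu_tM_1+2\mu_t^2M_2+\sum_{k<t}\mu_k^2\zeta_k,\qquad S_t=\rho_0^2+\eta\sum_{k<t}d_k,\tag{18}$$

where

$$\zeta_k=C\Big[\omega_k+\omega_k^2+\chi_k\,\eta|Z_k|^2\Big(1+\sum_js_j^4\Big)\Big].$$

Put $\Xi=\sum_{k<T}\zeta_k$. By Lemma 5, $M_1$ and $\Xi$ are bounded in probability when $Th=O(1)$. They are small with high probability when $Th$ is small and $N$ is large.

(a) With probability tending to one, $M_2\le1/8$. Taking running maxima in (18) then gives

$$\mu_t^2\le\frac UN+2\sum_{k<t}\mu_k^2\,(C\eta\mu_k^2+\zeta_k),\qquad U=2(1+N\rho_0^2+4M_1^2).$$

Since $\eta T=o(N)$, the event $2C\eta TUe^{2\Xi+1}\le N$ also has probability tending to one. On both events, induction and Gronwall's inequality give $\mu_t^2\le Ue^{2\Xi+1}/N$ throughout the range of (18). With probability tending to one, this excludes both $t_{\rm esc}$ and $t_{\rm aux}$ from that range.

(b) Choose $\delta_1\le1$ so that $N\rho_0^2\ge\delta_1$ with probability at least $1-\delta/2$. For small $H$, with probability at least $1-\delta/2$, there is no breakdown up to time $\min(\tau,T)$ and $2M_1+2M_2+\Xi\le\delta_1/8$.

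On these events, (18) gives first $\mu_t^2\le4S_t/\delta_1$ and then $|\rho_t^2-S_t|\le S_t/2$. For $t<\min(\tau,T)$ we thus have $S_t\le1$ and, by Lemma 4(d),

$$S_{t+1}\ge S_t+c\eta S_t^2 .$$

So $1/S_t$ falls by at least a constant times $\eta$ at each step, starting from at most $N/\delta_1$. This forces $\tau<T$ when $C$ is large. The same recursion gives

$$\eta\sum_{t<\tau}\mu_t^2\lesssim\delta_1^{-1}\log(S_\tau/S_0)=O(\delta_1^{-1}\log N).$$

Hence $\tau\ne t_{\rm aux}$ for large $N$, and $\tau=t_{\rm esc}<t_{\rm br}$. ∎

## 6 Breakdown by Outliers

We now assume (2). We show that the rate $h$ is attained by steps large enough to make the weights diverge.

Whenever $|q|,|X|\le\varepsilon$, and for any $\eta,v>0$,

$$\Pr\nolimits_t\left(\eta|z||u_1|^3\ge v\right)\gtrsim\min\{1,(\eta\sqrt N/v)^r\}.\tag{19}$$

Indeed, $u_1$ is $(v_1\cdot a_1)s_1$ plus an independent centred term of variance at most one. Also $|z|$ is at least the norm of a standard Gaussian vector of dimension $N-K-M$ that is independent of $s_1$. So (19) follows from (2).

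**Lemma 7.** *Let $\eta\le N^{-1/2}$ and fix $L\ge1$. There is $c_L>0$ such that*

$$\Pr\left(|D_t|\ge L\text{ for some }t<\min(\tau,T)\right)\ge c_L\,h\,\mathrm E\min(\tau,T)-o(1)(1+Th).$$

*Proof.* Put $\pi_t=\Pr_t(|D_t|\ge L)$. The events $\{t<\tau,\ |D_t|\ge L\}$ are disjoint, so the left side equals $\mathrm E\sum_t\chi_t\pi_t$. Since $|D|\gtrsim\eta|z||u_1|^3$, (19) gives $\pi_t\gtrsim(\eta\sqrt N)^r$.

Next, write $D=\sum_js_j^4D(a_j)+D^\circ$. By (2) and independence, with probability $\gtrsim|D(a_1)|^p$ the term $j=1$ has norm at least $L+2$ while the sum over $j>1$ has norm at most 1. By (6), $\Pr_t(|D^\circ|>1)\lesssim(\eta\sqrt N)^r$. Hence

$$|D(a_1)|^p\lesssim\pi_t+(\eta\sqrt N)^r\lesssim\pi_t .$$

For the Hebbian rule $|D(a_1)|\gtrsim\eta$, so $\pi_t\gtrsim h$ and the proof is complete.

For the natural gradient rule it remains to account for the term $(\eta m)^p$. If $m=1$, then $(\eta m)^p\le\eta\le(\eta\sqrt N)^r$ and there is nothing to prove. So assume $m<1$. Lemma 4(c) gives $\eta|X_1|\lesssim|D(a_1)|+\eta|q|$. By (14) and Lemma 5, it suffices to prove

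$$\mathrm E\sum_t\chi_t(\eta|X_{1,t}|)^p\ge c(\eta m)^p\,\mathrm E\min(\tau,T)-C\eta^{p-1}(1+\Omega).\tag{20}$$

Let $\Delta_1$ be the first column of $\eta G$, and apply $F_m$ to $X_1$. By (5) and Lemma 4(c), the mean of the linear term in (16) is at least $-C\eta|X_1|^p$.

The remainder in (16) is non-negative, and it is non-decreasing along rays in $\Delta_1$. Since $F_m$ is quadratic on the ball of radius $m$, the remainder is at least $m^p/8$ whenever $|X_1|\le m/2$ and $|\Delta_1|\ge m/2$. We have $|\Delta_1|\ge\eta|z||u_1|^3$, so by (19) the second condition holds with probability $\gtrsim(\eta\sqrt N/m)^r=\eta$. Enlarging $C$ to cover the case $|X_1|>m/2$, we conclude that

$$\mathrm E_tF_m(X_1+\Delta_1)-F_m(X_1)\ge c\eta m^p-C\eta|X_1|^p .$$

On the other hand, (12) and the bound $F_m(X_1+\Delta_1)\lesssim1+\ell(\Lambda)$ give

$$\chi_tF_m(X_{1,t}+\Delta_{1,t})\le\chi_{t+1}F_m(X_{1,t+1})+C\omega_t+C\,1\{\tau=t+1\}.$$

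Summing the last two inequalities over $t$ and multiplying by $\eta^{p-1}$ proves (20). ∎

Write $\|\cdot\|$ for the operator norm.

**Lemma 8.** *There is $L_0=L_0(\alpha)$ with the following property. Suppose that $1/\eta$ is at most polynomial in $N$ and $\|W_t\|\ge L_0$. Then, with conditional probability $1-o(1)$, the norm at least doubles at every later step.*

*Proof.* Put $\lambda=\|W\|$. Let $x_\parallel$ be the projection of $x$ on the column space of $W$, and let $z=x-x_\parallel$. Suppose that $\|W'\|<2\lambda$.

The part of $W'$ outside the column space is $\eta z\phi(y)^{\mathrm T}$, so $\eta|z||\phi(y)|\le2\lambda$. Inside the column space, $D$ must almost cancel $W(I-\alpha q)$, whose norm is at least $\alpha\lambda^3-2\lambda$. For large $L_0$ this requires $\eta|\phi(y)|(|x_\parallel|+\lambda|y|)\ge\alpha\lambda^3/2$. Together these inequalities give

$$|z|\lesssim|x_\parallel|/\lambda^2+|y|/\lambda.\tag{21}$$

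Since $|y|\le\lambda|x_\parallel|$, (21) implies $|z|\lesssim|x_\parallel|$. This event has probability $O(1/N)$, because $\mathrm E_t|x_\parallel|^2\le K$.

There is a better bound once $\lambda\ge\lambda_*=\max(N,1/\eta)$. If $|z|\ge\lambda^{-1/4}$, then $|y|^3\lesssim\lambda/(\eta|z|)\le\lambda^{9/4}$. So (21) forces either $|x_\parallel|>\lambda$ or $|z|\lesssim\lambda^{-1/4}$. This has probability $O(\lambda^{-1/4})$.

Summing over successive doublings, the probability of any failure is $O(N^{-1}\log\lambda_*+\lambda_*^{-1/4})=o(1)$. ∎

From now on, fix $L$ so large that $|q_t|\le\varepsilon$ and $|D_t|\ge L$ imply $\|W_{t+1}\|\ge L_0$.

## 7 The Critical Learning Rates

When $m<1$, the definition (4) gives

$$\frac{Nh}{\eta}=\left(\eta N^{\gamma_1-1}\right)^{r-1}+\left(\eta N^{\gamma_2-1}\right)^{(2\beta-7)/4}+(1-\theta)\left(\eta N^{\gamma_0-1}\right)^{p-1}.\tag{22}$$

The condition $m<1$ holds for large $N$ whenever $\eta=O(N^{1-\gamma})$. When $m=1$ we have $Nh/\eta\ge N$.

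### 7.1 Proof of Theorem 1

*Part (i).* By (22), $Nh/\eta$ is as small as we wish when $\eta\le\nu N^{1-\gamma}$ with $\nu$ small. Lemma 6(b) now applies.

*Part (ii).* By passing to subsequences we may treat two cases separately.

First let $\eta\le N^{-1/2}$. Then $h\le3$ and $Nh/\eta\to\infty$. For fixed $H>0$, the horizon $T_H=\lceil H/h\rceil$ satisfies $T_Hh=O(1)$ and $\eta T_H=o(N)$. Lemma 6(a) gives $\Pr(\tau\le T_H,\ \tau<t_{\rm br})\to0$, while Lemma 7 gives

$$1\ge c_LH\Pr(\tau\ge T_H)-o(1).$$

Therefore $\limsup\Pr(t_{\rm esc}<t_{\rm br})\le1/(c_LH)$. Letting $H\to\infty$ proves the first claim.

For the second claim, take $H$ to be a small constant. Lemmas 5 and 6(a), applied with horizon $T_H-1$, give $\Pr(\tau\ge T_H)\ge1/2$. By Lemma 7, a step with $|D_t|\ge L$ occurs before $\tau$ with probability at least $c_LH/2-o(1)$. By Lemma 8 the weights then diverge, and $t_{\rm esc}=\infty$, with conditional probability $1-o(1)$.

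Now let $\eta>N^{-1/2}$. By (19), each step before breakdown has $|D|\ge L$ with probability at least a constant $c>0$. Applying this to the first step, together with Lemma 8, proves the claim about divergence. It also gives $\Pr(t_{\rm br}>k)\le(1-c)^k$.

For fixed $k$, the columns of $W_0,\dots,W_k$ lie in the span of the columns of $W_0$ and the vectors $x_0/\sqrt N,\dots,x_{k-1}/\sqrt N$. In probability, the Gram matrix of these spanning vectors tends to the identity and their overlaps with $B$ tend to zero. Hence $\Pr(t_{\rm esc}\le k)\to0$. Letting $k\to\infty$ completes this case.

*Part (iii).* Along a subsequence, $\eta N^{\gamma-1}$ either tends to infinity or stays bounded. In the first case the claims follow from (ii). In the second case $\eta T=o(N)$, and $Th\to0$ by (22). Lemmas 5 and 6(a) then give $\Pr(\tau\le T)\to0$, and so $\Pr(t_{\rm esc}\le T)\to0$. ∎

### 7.2 Proof of Proposition 2

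When $n=0$ we have $Z=0$. For both rules $D(a_j)=O(\eta\rho^3)$ for every $j$, so $|D|\lesssim\Lambda$.

Each quartic in (6) has at least three factors that are linear in $u$. A term containing $s_j^3$ therefore carries a factor $O(\rho^2)$. We may thus replace $Y$ throughout by $Y_2+\mu^2Y$, where $\mathrm E_tY_2^2\lesssim1$.

In (11), the term $(\eta\sqrt N)^r$ becomes $\eta^2N+(\eta\sqrt N\mu^2)^r$. For $\eta\le N^{-2}$,

$$\sum_t\chi_t(\eta\sqrt N\mu_t^2)^r\lesssim\eta^{r-1}N^{r/2}\log^2N\le N^{2-3r/2}\log^2N=o(1),$$

because $r>4/3$. The derivation of (15) now gives $\Omega\lesssim T\eta^2N+o(1)$. So Lemmas 5 and 6 hold with $h=\eta^2N$. For $\eta\le\nu N^{-2}$ we have $Nh/\eta\le\nu$, and Lemma 6(b) completes the proof. ∎

## 8 Conclusion

For the cubic rules, tail index six is the limit to which the $N^3$ law for successive escapes can be extended. Between indices four and six, the learned sources restrict the learning rate and so set the time needed to find the next source. This happens even when the next source is light-tailed. The two algorithms then have different escape exponents, and the gap in favour of the natural gradient is unbounded over sources of finite kurtosis.

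The analysis has three limits. First, each escape is studied from its own fixed point, and we have not joined the plateaux into a single trajectory from random initial weights. Second, above the critical learning rate we prove that escape before breakdown has vanishing probability, but we prove permanent failure only with probability bounded away from zero. Recovery after a moderate breakdown is not analysed. Third, the lower bounds concern the updates (3) as they stand. They do not cover bounded non-linearities, clipping, exact orthonormalisation or parameters that vary in time.
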